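# Convexity of Multi-Task Averaging by Completing the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the multi-task averaging estimates are convex combinations of the tasks' sample averages. The proof completes the square in the objective, one task at a time, using Lagrange's identity for a weighted variance. Existence and uniqueness of the estimates, their linearity in the data, and the non-negativity and normalization of the weights are all read off from the resulting formula. No matrices, derivatives, limits or cited theorems are used. The argument also covers vector samples, variance-weighted losses, and some negative task similarities.

**Keywords:** multi-task averaging, convex combination, completing the square, star-mesh transformation

## 1. Introduction

The idea behind multi-task averaging (MTA) is that the means of related tasks may be estimated better by pulling the estimates toward one another. A basic question is: where can this pulling take them? The main theorem of Feldman et al. (2011) says that, for non-negative task similarities, each estimate is a convex combination of the sample averages. At full strength, this comprises three assertions:

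(a) the objective has a unique minimizer, which is a linear combination of the sample averages with weights that do not depend on the sample values;

(b) the weights are non-negative; and

(c) the weights sum to one.

Feldman et al. proved this by expanding a matrix inverse in cofactors, and asked for a simpler proof. The shorter proofs that we know still obtain (a) from a linear system, and then examine that system or its solution to obtain (b) and (c).

In this paper we never form a linear system. We rewrite the objective so that each estimate is visibly a weighted average of the sample averages and the preceding estimates. This gives (a), (b) and (c) at once.

Section 2 states the one identity we need, and Section 3 reviews related work. Section 4 defines MTA. Section 5 treats two tasks, states the theorem and its extensions, and compares the proof with the alternatives. The whole proof is in Appendices A and B.

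## 2. Completing the Square

The following identity is due to Lagrange (1783). It is the bias-variance decomposition, with the variance written in terms of pairwise differences.

**Lemma:** Let $c_1,\dots,c_k\ge 0$ have sum $c>0$, and let $m=\sum_i (c_i/c)\,p_i$. Then for all real $x,p_1,\dots,p_k$,

$$\sum_{i} c_i(x-p_i)^2 \;=\; c\,(x-m)^2+\sum_{i<j}\frac{c_ic_j}{c}\,(p_i-p_j)^2. \tag{1}$$

**Proof:** See Appendix A.

Two features of (1) matter. The center $m$ is a convex combination of the $p_i$. The remainder is free of $x$ and, like the left-hand side, is a sum of squared differences with non-negative weights, so the identity can be applied again.

## 3. Related Work in Laplacian Regularization

The closest work on the theorem itself is that of Feldman et al. (2014), who treat a variance-weighted form of MTA. They replace the cofactor calculation by Gershgorin's theorem and the theorem that a nonsingular M-matrix has a non-negative inverse. The difficulty of (b) then lies in the cited result.

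The same fact is well known for graph Laplacians, and several standard methods apply. One is to expand the inverse into non-negative terms, using spanning forests (Chebotarev and Shamis, 1997) or a geometric series of random-walk matrices (see Avrachenkov et al., 2015). Another is the discrete maximum principle (see Doyle and Snell, 1984). A third shows that truncating or projecting a candidate solution cannot increase the objective (Beurling and Deny, 1958; Diening et al., 2013). The last two give the simplest earlier proofs we know, and we return to them in Section 5.5.

The closest work in method concerns elimination. In circuit theory, (1) is the star-mesh transformation. Kyng and Sachdeva (2016, Section 2) use its matrix form to describe Cholesky factorization of Laplacians, and Baez and Fong (2018) use one-variable elimination to compose Dirichlet forms. Berquist (2014) proves by inductive row reduction that certain submatrices of Laplacians have non-negative inverses. Dörfler and Bullo (2011, Lemma 2.1) show that block elimination produces a stochastic matrix, using M-matrix theory for the signs.

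Thus neither the identity nor the idea of elimination is ours. Our contribution is the observation that, applied directly to the MTA objective with the sample averages kept as symbols, they prove the entire theorem.

## 4. MTA Formulation

There are $T$ tasks. Task $t$ has $N_t$ real samples $y_{t1},\dots,y_{tN_t}$, with average $\bar y_t$. We are given a regularization parameter $\gamma\ge0$ and a $T\times T$ similarity matrix $A$, which need not be symmetric. The MTA estimates $y_1^*,\dots,y_T^*$ are defined by minimizing

$$F(\hat y)=\sum_{t=1}^T\sum_{i=1}^{N_t}(y_{ti}-\hat y_t)^2+\gamma\sum_{r=1}^T\sum_{s=1}^T A_{rs}(\hat y_r-\hat y_s)^2 \tag{2}$$

over $\hat y\in\mathbb R^T$. Throughout, "constant" means independent of $\hat y$.

## 5. Analysis of MTA

We begin with two tasks, where the whole mechanism can be seen, and then state the general result.

### 5.1 The Two-Task Case

Let $\gamma=1/2$ and $A_{12}=A_{21}=a\ge0$. Up to a constant, (2) is

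$$N_1(\hat y_1-\bar y_1)^2+N_2(\hat y_2-\bar y_2)^2+a(\hat y_2-\hat y_1)^2.$$

By (1), the last two terms equal

$$(N_2+a)\left(\hat y_2-\frac{N_2\bar y_2+a\hat y_1}{N_2+a}\right)^2+b\,(\hat y_1-\bar y_2)^2,\qquad b=\frac{aN_2}{N_2+a}.$$

Whatever $\hat y_1$ is, $\hat y_2$ can be chosen to make the first square vanish. The second task therefore acts on the first like $b$ extra samples located at $\bar y_2$, and

$$y_1^*=\frac{N_1\bar y_1+b\,\bar y_2}{N_1+b},\qquad y_2^*=\frac{N_2\bar y_2+a\,y_1^*}{N_2+a}.$$

### 5.2 Every Estimate Is a Convex Combination

**Theorem** (Feldman et al., 2011): Let $\gamma\ge0$, let $A_{rs}\ge0$ for all $r,s$, and let $N_t\ge1$ for all $t$. Then (2) has exactly one minimizer, and

$$y_t^*=\sum_{s=1}^T W_{ts}\,\bar y_s,\qquad W_{ts}\ge0,\qquad \sum_{s=1}^T W_{ts}=1, \tag{3}$$

where the weights $W_{ts}$ depend only on $\gamma$, $A$ and $N_1,\dots,N_T$.

**Proof:** See Appendix B.

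Summing (1) over coordinates shows that it holds for squared Euclidean norms. The same proof therefore covers vector samples, with the same weights.

After its first step, the proof uses only that each $N_t$ is a positive real number. So it also covers the variance-weighted objective of Feldman et al. (2014), which amounts to replacing $N_t$ by $N_t/\sigma_t^2$ and $\gamma$ by $\gamma/T$.

### 5.3 Recovering the Closed-form Solution

The original proof starts from a closed form and a lemma on invertibility. Here both are consequences. Let $S_{rs}=\gamma(A_{rs}+A_{sr})$ for $r\ne s$, let $S_{tt}=0$, and let $\pi_t=\sum_s S_{ts}$. The stationary points of $F$ are the solutions of

$$N_t(\hat y_t-\bar y_t)+\sum_{s}S_{ts}(\hat y_t-\hat y_s)=0,\qquad t=1,\dots,T. \tag{4}$$

This is the system $(I-\tilde A)\hat y=\tilde y$, where $\tilde A_{ts}=S_{ts}/(N_t+\pi_t)$ and $\tilde y_t=N_t\bar y_t/(N_t+\pi_t)$.

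By formula (5) in Appendix B, the invertible triangular substitution $u_t=\hat y_t-m_t$ turns $F$ into $\sum_t d_tu_t^2$ plus a constant, with all $d_t>0$. Hence $y^*$ is the only stationary point, $I-\tilde A$ is invertible, and $y^*=(I-\tilde A)^{-1}\tilde y$. Since $\bar y$ is arbitrary, the weights in (3) are exactly the coefficients studied by Feldman et al. (2011).

### 5.4 Negative Similarities

Feldman et al. (2011) note that a negative similarity can be statistically optimal, but that their theorem does not extend to that case. Our proof needs a weight to be non-negative only when it is used, and earlier steps can raise it.

**Proposition:** Let $N_t\ge1$ for all $t$. The conclusion of the theorem holds if $S_{tT}\ge0$ for all $t$ and

$$S_{rs}\ge-\frac{S_{rT}\,S_{sT}}{N_T+\pi_T}\qquad\text{for all } r<s<T.$$

**Proof:** See Appendix C, which also gives an example in which the bound is exact.

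It is known that a non-negative inverse can survive some entries of the wrong sign (see Goldberg, 2013). The point here is that the proof handles such cases with no new idea.

### 5.5 Comparison with Other Proofs

Table 1 lists what each method needs to get from the objective (2) to the conclusion (3).

**Table 1: Ingredients of Each Proof**

| Method | (a) Unique and linear | (b) Non-negative | (c) Sum to one |
|---|---|---|---|
| Feldman et al. (2011) | normal equations, Gershgorin | cofactors, Gershgorin | Laplace expansion |
| Feldman et al. (2014) | normal equations, Gershgorin | M-matrix theorem | Laplacian row sums |
| Geometric series | normal equations, convergence | signs of the terms | Laplacian row sums |
| Maximum principle | normal equations, extremal argument, rank-nullity | extremal argument | constant data |
| Truncation | linear least-squares theory | triangle inequality, uniqueness | constant data |
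| This paper | identity (1), repeated | no further argument | no further argument |

The maximum principle notes that, at a smallest coordinate of a solution of (4), the sum over $s$ is non-positive. Hence $\min_t\hat y_t\ge\min_t\bar y_t$. To reach (3), one must also derive (4), show that it characterizes the minimizers, prove that its matrix is injective and hence invertible, and test the inverse on unit vectors and on constant data.

The truncation argument notes that, when all $\bar y_t\ge0$, replacing each $\hat y_t$ by $|\hat y_t|$ does not increase $F$. This gives (b) once (a) is known from least-squares theory, and (c) is again a separate check.

Both arguments take only a few lines once that linear theory is granted, and we do not claim to save lines over them in that form. Our proof is simpler in that it removes the linear theory and replaces three arguments by one. Nothing in Appendices A and B goes beyond expanding a square and the fact that a nonzero square is positive.

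## 6. Conclusions and Open Questions

The convexity theorem for MTA follows from one identity applied repeatedly. The weights are built by averaging, so their signs and sums never have to be checked separately.

The proposition uses only the weight added in the first step. Later steps add more, and the tasks can be taken in any order. We leave open a useful description of the signed similarity matrices for which some order succeeds, and whether they include statistically good choices when $T>2$.

## Appendix A: Proof of Lemma

Put $u_i=x-p_i$, so that $\sum_i c_iu_i=c(x-m)$. Then

$$\sum_{i<j}c_ic_j(p_i-p_j)^2=\frac12\sum_{i,j}c_ic_j\,(u_i^2-2u_iu_j+u_j^2)=c\sum_i c_iu_i^2-c^2(x-m)^2.$$

Divide by $c$. ∎

## Appendix B: Proof of Theorem

By (1), the loss of task $t$ is $N_t(\hat y_t-\bar y_t)^2$ plus a constant. So, up to a constant, $F$ is a non-negatively weighted sum of squared differences of the symbols $\bar y_1,\dots,\bar y_T,\hat y_1,\dots,\hat y_T$.

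For $t=T,\dots,1$ in turn, apply (1) with $x=\hat y_t$ to the terms of this sum that contain $\hat y_t$, and set the completed square aside. These terms have total weight $d_t>0$, because they include the still untouched term $N_t(\hat y_t-\bar y_t)^2$. What remains is a sum of the same kind, without $\hat y_t$. At the end,

$$F(\hat y)=\sum_{t=1}^T d_t\,(\hat y_t-m_t)^2+\text{constant}, \tag{5}$$

where $m_t$ is a convex combination of $\bar y_1,\dots,\bar y_T,\hat y_1,\dots,\hat y_{t-1}$, with coefficients computed from $\gamma$, $A$ and the sample sizes alone.

Hence $F$ is minimized exactly by setting $\hat y_1=m_1$, then $\hat y_2=m_2$, and so on. A convex combination of convex combinations is a convex combination, which gives (3). ∎

## Appendix C: Proof of Proposition

Up to a constant,

$$F(\hat y)=\sum_tN_t(\hat y_t-\bar y_t)^2+\sum_{r<s}S_{rs}(\hat y_r-\hat y_s)^2.$$

The terms containing $\hat y_T$ have non-negative weights with total $N_T+\pi_T>0$, so step $t=T$ of Appendix B applies. It lowers no remaining weight, and it adds $S_{rT}S_{sT}/(N_T+\pi_T)$ to the weight of $(\hat y_r-\hat y_s)^2$ for $r<s<T$. All remaining weights are now non-negative, and the proof continues unchanged. ∎

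For the example, take $T=3$, all $N_t=1$, $S_{13}=S_{23}=1$ and $S_{12}=\alpha>-1$. The proposition requires $\alpha\ge-1/3$. The matrix of the system (4) has eigenvalues $1$, $4$ and $2+2\alpha$, so its solution is the unique minimizer. For $\bar y=(0,1,0)$, substitution in (4) verifies that

$$y^*=\left(\frac38-\frac1{4(1+\alpha)},\;\; \frac38+\frac1{4(1+\alpha)},\;\; \frac14\right).$$

The first estimate is negative for every $\alpha\in(-1,-1/3)$, and so lies outside the convex hull of the sample averages.

## References

K. Avrachenkov, P. Chebotarev, and A. Mishenin. Semi-supervised learning with regularized Laplacian. arXiv:1508.04906, 2015.

J. C. Baez and B. Fong. A compositional framework for passive linear networks. *Theory and Applications of Categories*, 33:1158–1222, 2018.

J. Berquist. The obstacle problem on graphs and other results. arXiv:1402.1779, 2014.

A. Beurling and J. Deny. Espaces de Dirichlet I: Le cas élémentaire. *Acta Mathematica*, 99:203–224, 1958.

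P. Chebotarev and E. Shamis. The matrix-forest theorem and measuring relations in small social groups. *Automation and Remote Control*, 58(9):1505–1514, 1997.

L. Diening, C. Kreuzer, and S. Schwarzacher. Convex hull property and maximum principle for finite element minimisers of general convex functionals. arXiv:1302.0112, 2013.

F. Dörfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. arXiv:1102.2950, 2011.

P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

S. Feldman, B. A. Frigyik, M. R. Gupta, L. Cazzanti, and P. Sadowski. Multi-task output space regularization. Early version of arXiv:1107.4390, 2011.

S. Feldman, M. R. Gupta, and B. A. Frigyik. Revisiting Stein's paradox: Multi-task averaging. *Journal of Machine Learning Research*, 15:3621–3662, 2014.

F. Goldberg. On monotonicity-preserving perturbations of M-matrices. arXiv:1308.0844, 2013.

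R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. arXiv:1605.02353, 2016.

J.-L. Lagrange. Sur une nouvelle propriété du centre de gravité. *Nouveaux Mémoires de l'Académie Royale des Sciences et Belles-Lettres de Berlin*, 1783.
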